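# Abstraction and Refinement with Quantified Variables: A Classification by Query Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The description logic $\mathcal{ALCHI}^{\mathsf{abs}}$ of Lutz and Schulze relates levels of abstraction by conjunctive queries without quantified variables. We determine how far this restriction can be relaxed. The *shape* of a statement records its operator, the graph of its query, and the answer variables. We let answer variables repeat and require every variable to be connected to one of them. Among the sets of shapes that include one-variable concept abstraction and refinement, exactly three are maximal with decidable satisfiability. Two are 2ExpTime-complete and one is 3ExpTime-complete. Every such set that is contained in none of the three is undecidable, already for $\mathcal{EL}$ and a fixed ontology. We also settle the decidability questions on quantified variables that Lutz and Schulze left open.

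## 1 Introduction

An ontology may need to describe the same thing both as one object and as an arrangement of parts. Lutz and Schulze (2023) support this by extending description logics (DLs) with abstraction levels. An object on a coarser level refines into a tuple of objects on a finer one, called an *ensemble*, and distinct ensembles do not overlap. Four operators use conjunctive queries (CQs) to describe ensembles: concept refinement (cr), concept abstraction (ca), role refinement (rr), and role abstraction (ra). Satisfiability in the resulting logic $\mathcal{ALCHI}^{\mathsf{abs}}$ is 2ExpTime-complete.

These CQs must be *full*, that is, have no quantified variables. Thus a statement cannot use a variable for an object without putting that object into an ensemble. This excludes, for example, abstracting two wheels on the same frame into a wheelset by the CQ
$$q(x_1,x_2)=\exists z\;\mathsf{Front}(x_1)\wedge\mathsf{on}(x_1,z)\wedge\mathsf{on}(x_2,z)\wedge\mathsf{Rear}(x_2).$$
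Lutz and Schulze show that quantified variables make the fragments $\mathcal{ALCI}^{\mathsf{abs}}[\mathrm{ca,cr}]$ and $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca,cr,rr}]$ undecidable. They leave open $\mathcal{ALC}^{\mathsf{abs}}[\mathrm{cr}]$ and $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca,cr}]$. Their corrected version also withdraws an undecidability claim for $\mathcal{ALC}^{\mathsf{abs}}[\mathrm{ca,cr}]$.

We locate the boundary of decidability in terms of the *shape* of a statement, which forgets all concept and role names and the directions of edges. Answer variables may repeat, and every variable must be connected to an answer variable. Our main result covers every set of shapes that includes one-variable concept abstraction and refinement. Such a set yields a decidable logic if and only if it is contained in one of the three classes in Figure 1. Otherwise, even the $\mathcal{EL}$ version is undecidable.

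| Class | Abstractions must not be | Refinements must not be | Complexity |
|---|---|---|---|
| counting, $\mathcal K_{\mathsf{cnt}}$ | 3-loose or composing | cyclic | 2ExpTime-complete |
| guarded, $\mathcal K_{\mathsf{grd}}$ | 2-loose or composing | (no condition) | 2ExpTime-complete |
| stratified, $\mathcal K_{\mathsf{str}}$ | 1-loose | linking | 3ExpTime-complete |

*Figure 1: The maximal decidable classes, with base DL $\mathcal{ALCHI}$.*

Informally, a $k$-loose abstraction can equate the ends of a path of length $k$, and a composing one can turn a longer path into an edge. A cyclic refinement can create a cycle through several ensembles, and a linking one can connect two ensembles.

Only the counting class contains $\mathcal{ALCHI}^{\mathsf{abs}}$, so it is the largest decidable extension of that logic by shapes. It includes the wheelset query. If we insert a fork between the front wheel and the frame, we obtain a shape that causes undecidability.

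We also show that, with quantified variables, concept abstraction alone is undecidable in $\mathcal{EL}$, whereas the two refinement operators together are decidable in $\mathcal{ALCHI}$. This answers the three questions above and needs neither of our conventions on CQs. Finally, we consider the repetition-free semantics of Lutz and Schulze, with full CQs and all refinement shapes. There, decidability holds exactly when the variables of each tuple in an abstraction are at distance at most two.

Two proofs are deferred to the appendix.

**Related Work.** From Lutz and Schulze (2023) we take the decomposition of models into slices and the idea of deriving equalities from overlapping ensembles. Lutz and Schulze (2024) study the complexity of abstraction in the $\mathcal{EL}$ family.

The closest work outside abstraction DLs is by Amarilli and Benedikt (2015). They show that frontier-one existential rules are undecidable together with guarded two-variable logic with counting, but decidable if rule heads are non-looping. Our cyclic shapes are the counterpart of their looping heads, and we use a similar unraveling. Their setting has no ensembles, and they do not classify individual shapes.

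The word problem for groups was used for DL undecidability by Schmidt-Schauß (1989). Our 3ExpTime lower bound compares exponentially long addresses by nonrecursive rules, an idea from Datalog containment (Chaudhuri and Vardi 1997). Coding addresses by tuples of constants is a familiar device in guarded logics; see Grädel (1999).

## 2 Preliminaries

**Base DLs and Conjunctive Queries.** We use $\mathcal{ALCHI}$ and $\mathcal{EL}$ as in Baader et al. (2017). In particular, $\mathcal{EL}$ has no $\bot$. A CQ is an existentially quantified conjunction of atoms $C(v)$ and $r(u,v)$. Its tuple of answer variables may contain repetitions. A *match* is a map from the variables to an interpretation that satisfies all atoms, and the image of the answer tuple is an *answer*. The *graph* of a CQ joins distinct variables that share an atom. We compose relations from left to right. A relation is *serial* if every element has a successor.

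**Abstraction DLs.** The levels of an ontology form a tree, and $L\prec L'$ means that $L$ is a child of the coarser level $L'$. An *A-interpretation* consists of interpretations $\mathcal I_L$ with disjoint domains and a partial function $\rho$. For $L\prec L'$ and an object $d$ on $L'$, the value $\rho_L(d)$, if defined, is a nonempty tuple of objects on $L$, called an ensemble. An ensemble may repeat an object, but

$(*)$ every object on $L$ occurs in $\rho_L(d)$ for at most one $d$.

An ontology contains concept inclusions (CIs) $C\sqsubseteq_L D$ and role inclusions $R\sqsubseteq_L S$, evaluated in $\mathcal I_L$. It also contains the following statements, where $L\prec L'$ and answers to $q$ are taken in $\mathcal I_L$.

- (cr) $L{:}q(\bar x)\ \underline{\mathsf{refines}}\ L'{:}C$. For every $d\in C^{\mathcal I_{L'}}$, the ensemble $\rho_L(d)$ is defined and is an answer to $q$.
- (ca) $L'{:}C\ \underline{\mathsf{abstracts}}\ L{:}q(\bar x)$. Every answer to $q$ is $\rho_L(d)$ for some $d\in C^{\mathcal I_{L'}}$.
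- (rr) $L{:}q(\bar x,\bar y)\ \underline{\mathsf{refines}}\ L'{:}C_1(x)\wedge R(x,y)\wedge C_2(y)$. For every answer $(d,d')$ to the right-hand side, $(\rho_L(d),\rho_L(d'))$ is defined and is an answer to $q$.
- (ra) $L'{:}R\ \underline{\mathsf{abstracts}}\ L{:}q(\bar x,\bar y)$. Every answer to $q$ is $(\rho_L(d),\rho_L(d'))$ for some $(d,d')\in R^{\mathcal I_{L'}}$.

The tuples $\bar x$ and $\bar y$ are nonempty and share no variable. As in Lutz and Schulze (2023), CQs in abstractions are connected. In refinements, we require every variable to be connected to an answer variable. *Satisfiability* asks whether a given concept is nonempty on a given level in some model of a given ontology.

## 3 Shapes of Abstraction and Refinement

The *blocks* of a statement are the set $X$ of variables in $\bar x$ and, for role statements, the set $Y$ of variables in $\bar y$. Its *shape* consists of the operator, the graph $H$ of $q$, and the unordered set of blocks. We also write $H$ for the shape. It is *full* if the blocks cover all variables. The two *trivial* shapes are the cr and ca shapes with one vertex. For a base DL $\mathcal L$ and a set $\mathcal K$ of shapes, $\mathcal L^{\mathsf{abs}}[\mathcal K]$ admits the statements whose shapes are in $\mathcal K$.

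A *height function* maps the vertices of $H$ to integers so that the heights of adjacent vertices differ by at most one.

- An abstraction shape is **$k$-loose**, for $k\in\{1,2,3\}$, if some height function is constant modulo $k$ on each block and takes both values $0$ and $k$ on some block.
- An ra shape is **composing** if no edge joins its blocks.
- An rr shape is **linking** if some path joins its blocks.
- A refinement shape is **cyclic** if $H^\circ$ has a cycle. The simple graph $H^\circ$ is obtained by contracting each block to one vertex and, if there are two blocks, joining them by an edge.

**Lemma 1.**
1. An abstraction shape is 1-loose iff some block has at least two variables.
2. It is 2-loose iff some block induces a disconnected graph. Every 3-loose shape is 2-loose.
3. A ca shape is 3-loose iff its block splits into two nonempty sets at distance at least three.
4. No full shape is 3-loose, composing, or cyclic.

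Let $\mathcal K_{\mathsf{cnt}}$, $\mathcal K_{\mathsf{grd}}$, and $\mathcal K_{\mathsf{str}}$ consist of all shapes permitted by the respective rows of Figure 1.

**Theorem 1.** *Let $\mathcal K$ be a set of shapes that contains the two trivial shapes.*
1. *If $\mathcal K$ is contained in $\mathcal K_{\mathsf{cnt}}$, $\mathcal K_{\mathsf{grd}}$, or $\mathcal K_{\mathsf{str}}$, then satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K]$ is decidable. For these three classes, the complexity is as in Figure 1.*
2. *Otherwise, satisfiability in $\mathcal{EL}^{\mathsf{abs}}[\mathcal K]$ is undecidable, already for a fixed ontology with four levels.*

The classes are pairwise incomparable. Only $\mathcal K_{\mathsf{cnt}}$ has 2-loose shapes, only $\mathcal K_{\mathsf{str}}$ has composing shapes, and only $\mathcal K_{\mathsf{grd}}$ has both 1-loose and cyclic shapes. All full shapes belong to $\mathcal K_{\mathsf{cnt}}$ by Lemma 1, and the full ra shape given by $r(x_1,y)\wedge r(x_2,y)$ is 2-loose. This yields the following.

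**Corollary 1.** *If $\mathcal K$ contains all full shapes, then satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K]$ is decidable iff $\mathcal K\subseteq\mathcal K_{\mathsf{cnt}}$.*

## 4 Upper Bounds

Let the input consist of an ontology $\mathcal O$, a concept $C_0$, and a level. By introducing fresh names, we may assume that $C_0$ and all concepts in abstractions and refinements are concept names. We may also assume that every CI is Boolean or has the form $A\sqsubseteq_L\exists R.B$ or $A\sqsubseteq_L\forall R.B$. This does not affect shapes. Let $n$ be the size of the result.

Ensembles longer than $n$ can be removed from any model. A *slice* is a connected component of the graph that joins each object to the members of its ensembles. By $(*)$, a slice is a tree of depth at most $n$ and outdegree at most $n^2$. It thus has at most $N=2^{\mathrm{poly}(n)}$ objects.

### 4.1 The Counting Class

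We begin with the extension of $\mathcal{ALCHI}^{\mathsf{abs}}$.

**Theorem 2.** *Satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K_{\mathsf{cnt}}]$ is in 2ExpTime.*

In a *forest model*, the objects are distributed over the nodes of a forest, at most $N$ per node. The function $\rho$ stays within nodes, and role edges join objects in equal or adjacent nodes.

**Lemma 2.** *Let all shapes in $\mathcal O$ belong to $\mathcal K_{\mathsf{cnt}}$. If $C_0$ is satisfiable, then it is satisfied at a root of a forest model of outdegree at most $D=2^{\mathrm{poly}(n)}$ in which every level has an object at some root.*

We decide the existence of such a model by eliminating mosaics. Label each node with the structure on its objects and their edges to the objects of the parent node. Put $m=n+1$. By adding empty nodes, make every tree a complete infinite $D$-ary tree whose original root has depth $m$.

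A *mosaic* is such a labeled tree, cut at depth $2m$, in which every statement holds for all matches of its premise that touch depth $m$. Premises are connected, and conclusions are positive existential and connected to them. Hence a match and its witnesses lie within distance $m$ of any node that the match touches. It follows that an infinite tree that is empty at all depths below $m$ satisfies all statements iff all its subtrees, cut at depth $2m$, are mosaics.

Start with all mosaics. Repeatedly remove a mosaic if the subtree at some child of its root is not the top part of a remaining mosaic. The survivors are exactly the top parts of those infinite trees all of whose cut subtrees are mosaics.

Consider the survivors that are empty at all depths below $m$. Accept iff one of them realizes $C_0$ on the given level and every level is nonempty in one of them. Lemma 2 gives completeness. For soundness, take the disjoint union of the corresponding trees. It satisfies all statements because premises are connected. A mosaic has exponential size, so the procedure takes double exponential time.

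### 4.2 The Guarded and Stratified Classes

**Theorem 3.** *Satisfiability is in 2ExpTime for $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K_{\mathsf{grd}}]$ and in 3ExpTime for $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K_{\mathsf{str}}]$. This holds even if refinement CQs have components without answer variables.*

We translate into guarded negation first-order logic (GNFO). Its formulas are built from atoms, with equality and constants, by $\wedge$, $\vee$, $\exists$, and $\alpha\wedge\neg\varphi$, where the atom $\alpha$ contains all free variables of $\varphi$. Satisfiability in GNFO is in 2ExpTime (Bárány, ten Cate, and Segoufin 2015; stated with constants in Bárány, Benedikt, and ten Cate 2018, Theorem 2.2).

**Coding.** We represent an object by a pair $v=(s,\bar a)$. The *slice variable* $s$ ranges over the domain, and the *address* $\bar a$ consists of $\lceil\log N\rceil$ variables that range over two distinct constants $0,1$. We use relations $L(v)$, $A(v)$, and $r(v,v')$ for levels, concept names, and role names. For $k\le n$, the atom $E_{L,k}(s,\bar a,\bar a_1,\dots,\bar a_k)$ means that
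$$\rho_L(s,\bar a)=((s,\bar a_1),\dots,(s,\bar a_k)).$$
Every A-interpretation with ensembles of length at most $n$ has such a code, with one value of $s$ per slice.

To guard address variables, take a relation $U(s,s',\bar b)$ with sufficiently many positions and add the axioms
$$U(s,s,\bar0),\qquad r(s,\bar a,s',\bar a')\to U(s,s',\bar0),\qquad U(s,s',\bar b)\to U(s,s',\bar b[i{:=}1])$$
for all $r$ and $i$. Their universal closures are expressible in GNFO. We can now negate any formula that has at most one free slice variable. We can also negate a formula with two free slice variables if its context contains a role atom joining them.

This suffices to say that a structure codes an A-interpretation. In particular, functionality of $\rho$ and $(*)$ each involve a single slice variable.

**The guarded class.** Write each statement as $\neg\exists(\text{premise}\wedge\neg\,\text{conclusion})$. For CIs and concept refinements, the conclusion has one free slice variable. For role inclusions and role refinements, it has two, joined by a role atom in the premise.

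In an abstraction, every block is connected by Lemma 1. For each role atom inside a block, we first say that every match gives its two variables the same slice value. The atom guards the required inequality. We may then use a single slice variable per block in the conclusion. If there are two blocks, we take the slice variables of an atom that joins them, which exists because the shape is not composing.

The models of the resulting sentence code models of $\mathcal O$, and every model of $\mathcal O$ with ensembles of length at most $n$ has a code that satisfies it. The sentence has polynomial size, which gives the first bound.

**The stratified class.** Before normalizing, split each role refinement into concept refinements of $C_1\sqcap\exists R.C_2$ and $C_2\sqcap\exists R^-.C_1$. This is possible because its shape is not linking. By exchanging $\bar x$ and $\bar y$ where needed, assume that role abstractions have role names as heads.

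We define positive existential formulas $R^*_L(v,v')$, proceeding from finer to coarser levels. Let $r^+_L(v,v')$ be the disjunction of $L(v)\wedge r(v,v')$ and, for each statement $L{:}r\ \underline{\mathsf{abstracts}}\ M{:}q$, the formula
$$\exists\bar x\bar y\,\big(\rho_M(v)=\bar x\wedge\rho_M(v')=\bar y\wedge q^*(\bar x,\bar y)\big).$$
Here $q^*$ uses the starred roles of level $M$. For inverse roles, exchange the arguments. Let $R^*_L$ be the disjunction of all $S^+_L$ such that the role inclusions on $L$ imply $S\sqsubseteq R$. Each level multiplies the size by a polynomial.

Translate CIs, concept refinements, and concept abstractions using the starred roles. For a role abstraction, say only that each of the two tuples in an answer to $q^*$ is an ensemble. Abstraction blocks are singletons, so each negation in these translations has at most one free slice variable.

In a model of the translation, the starred roles satisfy the role inclusions and role abstractions by construction, so they yield a model of $\mathcal O$. Conversely, in the code of a model of $\mathcal O$, the starred roles equal the original ones. The translation has exponential size, which gives the second bound.

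## 5 Lower Bounds

Both $\mathcal K_{\mathsf{cnt}}$ and $\mathcal K_{\mathsf{grd}}$ contain all full rr shapes. They thus inherit 2ExpTime-hardness from $\mathcal{ALC}^{\mathsf{abs}}[\mathrm{rr}]$ (Lutz and Schulze 2023, Section 5.3). For the third class, the extra exponential is unavoidable.

**Theorem 4.** *Satisfiability in $\mathcal{EL}^{\mathsf{abs}}[\mathcal K_{\mathsf{str}}]$ is 3ExpTime-hard.*

Some alternating Turing machine with a 3ExpTime-hard word problem halts on all paths and uses at most $2^{2^n}$ cells on inputs of length $n$ (Chandra, Kozen, and Stockmeyer 1981). Given an input, construct a machine $M$ that starts on the blank tape, writes the input, and then runs this machine.

We view configurations as cyclic words of length $2^{2^n}$ whose symbols are tape symbols or pairs of a state and a tape symbol. Every configuration has two successors, and halting configurations repeat. The symbol at position $j$ of the $i$-th successor is a function $\delta_i$ of the symbols at positions $j-1,j,j+1$.

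**The tree.** Let $T$ consist of an infinite binary tree of *configuration nodes*, linked by roles $c_1,c_2$, whose root is labeled $\mathsf{Init}$. Each configuration node is also the root of an infinite binary $t$-tree, with left children labeled $B_0$ and right children labeled $B_1$. The nodes at depth $2^n$ of this tree are its *cells*. The position of a cell is the number spelled by the bits on the path to it.

In the $t$-tree of the root, the leftmost branch is labeled $A_{(q_0,\square)}$ and all other nodes are labeled $A_\square$. Up to isomorphism, $T$ has a constant number of subtrees. With one concept name for each, $\mathcal{EL}$ CIs enforce a homomorphic image of $T$ at every instance of $\mathsf{Init}$.

**Comparing positions.** Consider the following rules, for $k<n$ and $i\in\{1,2\}$:
$$t_0\supseteq t,\qquad t_{k+1}\supseteq t_k\circ t_k,\qquad u_0\supseteq t,\qquad u_{k+1}\supseteq u_k,\qquad u_{k+1}\supseteq u_k\circ u_k,$$
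$$p_i\supseteq u_n^-\circ c_i^-\circ u_n.$$
For carries $\alpha,\beta,\gamma\in\{-1,0,1\}$, add
$$m^0_{i,\alpha,\beta}(y,x)\leftarrow p_i(y,x)\wedge B_b(y)\wedge B_{b'}(x)\qquad\text{if }b+\alpha=b'+2\beta,$$
$$m^{k+1}_{i,\alpha,\gamma}(y,x)\leftarrow m^k_{i,\alpha,\beta}(y,x)\wedge t_k(y',y)\wedge t_k(x',x)\wedge m^k_{i,\beta,\gamma}(y',x').$$
Let $[x]_k$ be the number spelled by the last $2^k$ bits on the path to $x$. On $T$, the fact $m^k_{i,\alpha,\beta}(y,x)$ is derived iff

- both nodes have depth between $2^k$ and $2^n$ in their $t$-trees,
- the configuration node of $y$ is the $c_i$-successor of that of $x$, and
- $[y]_k+\alpha=[x]_k+\beta\cdot2^{2^k}$.

This follows by induction on $k$. The inductive step splits both numbers into halves and passes the carry from the lower half to the upper one. In particular, $m^n_{i,\alpha,\beta}$, for the appropriate $\beta$, leads from cell $j$ of an $i$-th successor to cell $j+\alpha$ of its predecessor.

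**The ontology.** All facts are derived within $h=2n+3$ rounds. Take levels $L_0\prec\dots\prec L_{h+1}$ and put the CIs for $T$ on $L_0$. For $j<h$, copy all objects, concept names, and role names from $L_j$ to $L_{j+1}$ by abstractions with tuples of length one. Also state every rule as a role abstraction from $L_j$ to $L_{j+1}$. All blocks are singletons, so all shapes are in $\mathcal K_{\mathsf{str}}$.

On $L_h$, add the following for all $i$, carries $\beta_1,\beta_2,\beta_3$, and symbols $a,b,c$:
$$\exists m^n_{i,-1,\beta_1}.A_a\sqcap\exists m^n_{i,0,\beta_2}.A_b\sqcap\exists m^n_{i,1,\beta_3}.A_c\sqsubseteq A_{\delta_i(a,b,c)}.$$
On the same level, mark rejecting configurations by
$$\begin{aligned}
\exists t_n.A_{(q,a)}&\sqsubseteq F&&\text{if $q$ is rejecting,}\\
\exists t_n.A_{(q,a)}\sqcap\exists c_i.F&\sqsubseteq F&&\text{if $q$ is universal,}\\
\exists t_n.A_{(q,a)}\sqcap\exists c_1.F\sqcap\exists c_2.F&\sqsubseteq F&&\text{if $q$ is existential.}
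\end{aligned}$$
Finally, abstract $\mathsf{Init}(x)\wedge F(x)$ from $L_h$ to $L_{h+1}$ twice, with answer tuples $(x)$ and $(x,x)$. By $(*)$, this forbids $\mathsf{Init}\sqcap F$ on $L_h$.

Let $T^*$ be the least extension of $T$ closed under the rules and the CIs on $L_h$. Its cells carry exactly their symbols in the computation tree of $M$, so its root satisfies $F$ iff $M$ rejects. Every model with an instance of $\mathsf{Init}$ on $L_0$ contains a homomorphic image of $T^*$ on $L_h$. Thus no such model exists if $M$ rejects.

If $M$ accepts, put the result of $j$ rounds on $L_j$ for $j<h$, put $T^*$ on $L_h$, and put one object on $L_{h+1}$. Refining each copy of a node into the copy below it gives a model. This proves Theorem 4 and completes Point 1 of Theorem 1.

## 6 Undecidability

### 6.1 A Single Operator

Fix a finitely presented group $G$ with undecidable word problem (Novikov 1955; Boone 1959). Let $\Gamma\subseteq G$ be a finite set, closed under inverses, that contains $1$, the generators, and the values of all prefixes of the defining relators. Introduce a role name $r_a$ for each $a\in\Gamma$.

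A *short relator* is a sequence $a_1\cdots a_k$ over $\Gamma$ with $1\le k\le3$ and product $1$. An interpretation is a *$G$-frame* if all $r_a$ are serial and
$$r_{a_1}\circ\dots\circ r_{a_k}\subseteq\mathrm{id}\tag{1}$$
for all short relators. One example is the *Cayley graph*, with domain $G$ and $r_a=\{(g,ga)\mid g\in G\}$. For a word $w=a_1\cdots a_m$ over the generators and their inverses, put
$$C_w=B\sqcap\exists r_{a_1}.\cdots\exists r_{a_m}.A.$$

**Lemma 3.** *If $w=1$ in $G$, then $C_w$ is empty in every $G$-frame in which $A\sqcap B$ is empty. If $w\ne1$, then in the Cayley graph with $B=\{1\}$ and $A=\{w\}$, the concept $C_w$ is nonempty and $A\sqcap B$ is empty.*

*Proof.* By seriality, the inclusions (1) are equalities. Hence $r_1=\mathrm{id}$, each $r_a$ is a permutation with inverse $r_{a^{-1}}$, and $r_a\circ r_b=r_{ab}$ whenever $a,b,ab\in\Gamma$. By induction along its prefixes, every defining relator acts as the identity. So does every word that equals $1$ in $G$. This gives the first claim, and the second is immediate. ∎

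**Theorem 5.** *With quantified variables, satisfiability is undecidable in $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca}]$ and in $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ra}]$. This holds for fixed ontologies with two levels and no repeated answer variables. Two quantified variables per CQ suffice for ca, and one suffices for ra.*

*Proof.* Let $L\prec L'$ and add $\top\sqsubseteq_L\exists r_a.\top$ for all $a\in\Gamma$. For each short relator, add $L'{:}\top\ \underline{\mathsf{abstracts}}\ L{:}q(x,x')$, where $q$ is the path that spells it. For length three, this is
$$q(x,x')=\exists z\,z'\;r_{a_1}(x,z)\wedge r_{a_2}(z,z')\wedge r_{a_3}(z',x').$$
Also add $L'{:}\top\ \underline{\mathsf{abstracts}}\ L{:}A(x)\wedge B(x)$.

In any model, an answer $(d,d')$ to a path query is followed by an answer $(d',d'')$. These two ensembles share $d'$, so they are equal and $d=d'$. Thus level $L$ is a $G$-frame. Every object $d$ on $L$ lies in the ensemble $(d,d)$, so $(d)$ is not an ensemble and $A\sqcap B$ is empty. Conversely, the Cayley graph with the ensembles $(g,g)$ yields a model whenever $A$ and $B$ are disjoint. By Lemma 3, $C_w$ is satisfiable on $L$ iff $w\ne1$.

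For ra, modify each CQ as follows. If it has a quantified variable, make one such variable an answer variable $y$. Otherwise, add $r_1(x,y)$. Then add $r_1(y,y')$ and use $(y,y')$ as the second tuple. The head is a fresh role name, interpreted as the total relation in the intended model. By seriality every old match extends to a new one, so the argument is unchanged. ∎

Both numbers are optimal by Lemma 1 and Theorem 2. Together with Theorem 3, we obtain the following.

**Corollary 2.** *With unrestricted quantified variables and any base DL between $\mathcal{EL}$ and $\mathcal{ALCHI}$, a set of operators has decidable satisfiability iff it contains neither ca nor ra.*

The proof uses ensembles $(d,d)$, which Lutz and Schulze (2023, Section 6.2) explicitly permit. For the same reason, the ontology described as unsatisfiable in their Example 2 has a model with a loop. We therefore simulate $\bot$ by a clash of tuple lengths.

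### 6.2 Arbitrary Shapes

We now prove Point 2 of Theorem 1. If $\mathcal K$ is contained in none of the three classes, then it has

1. a 3-loose shape, or
2. a 2-loose shape and a cyclic shape, or
3. a composing shape and a 1-loose shape, or
4. a composing shape and a linking shape, but no 1-loose shape.

Indeed, if $\mathcal K$ has a composing shape, then $\mathcal K\not\subseteq\mathcal K_{\mathsf{str}}$ gives Case 3 or 4. Otherwise, $\mathcal K\not\subseteq\mathcal K_{\mathsf{grd}}$ and $\mathcal K\not\subseteq\mathcal K_{\mathsf{cnt}}$ give Case 1 or 2.

Fix the witnessing shapes and let $\ell$ bound the size of their blocks. By repeating variables, we list every block as a tuple of length $\ell$. Take levels $L_0\prec L_1\prec L_2\prec L_3$. The ontology $\mathcal O_0$ contains, for $j\le2$, the statements of trivial shape
$$L_{j+1}{:}\top\ \underline{\mathsf{abstracts}}\ L_j{:}\top(x),\qquad L_j{:}r_1(x,x)\ \underline{\mathsf{refines}}\ L_{j+1}{:}\top.$$
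In its models, the ensembles are exactly the constant $\ell$-tuples, and $\rho$ gives bijections between consecutive levels. We thus identify all four domains. The role $r_1$ is reflexive on $L_0,L_1,L_2$.

Any further abstraction now forces its matches to be constant on each block. We can also express $C\sqsubseteq_{L_0}\bot$, by abstracting $C(x)$ with a tuple of length $\ell+1$.

**Tools for Cases 1–3.** Extend $\mathcal O_0$ to $\mathcal O_1$ by making all $r_a$ serial on all levels and adding $A\sqcap B\sqsubseteq_{L_0}\bot$. Call a statement *sound* if it holds when every level is the Cayley graph. By Lemma 3, it suffices to add finitely many sound statements that force $L_0$ to be a $G$-frame.

Let $\varphi$ map the vertices of a shape $H$ to prefix products of one short relator, and let it be constant on blocks. All quotients $\varphi(u)^{-1}\varphi(v)$ then lie in $\Gamma$. Orient the edges of $H$, arbitrarily unless stated otherwise. The *statement given by $\varphi$* has the atom $r_{\varphi(u)^{-1}\varphi(v)}(u,v)$ for each oriented edge $uv$. Its coarser side is $\top$ or the role $r_{\varphi(X)^{-1}\varphi(Y)}$.

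This statement is sound. In the Cayley graph, all left translates of $\varphi$ are matches, and if $H$ is connected there are no others.

**Lemma 4.** *Let $H$ be $k$-loose, let $a_1\cdots a_k$ be a short relator, and let $j\le2$. Some sound statement of shape $H$, together with $\mathcal O_1$, enforces (1) for this relator on $L_j$.*

*Proof.* Take a witnessing height function $f$ and variables $x,x'$ in one block with $f(x)=0$ and $f(x')=k$. Use the statement given by $\varphi(v)=a_1\cdots a_{f(v)\bmod k}$, orienting edges between different heights away from height $0$.

Consider a path $d_0,\dots,d_k$ that spells the relator. By seriality, we can successively choose $d_i$ for $i>k$ and for $i<0$ so that $v\mapsto d_{f(v)}$ satisfies all atoms between different heights. The remaining atoms use the reflexive role $r_1$. The map is therefore a match, and $d_0=d_k$. ∎

**Case 1.** A 3-loose shape is also 2-loose and 1-loose. Apply Lemma 4 on $L_0$ to all short relators.

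**Case 2.** Apply Lemma 4 on $L_0$ to the short relators of length one and two. On $L_0$, we then have $r_1=\mathrm{id}$, and $r_a$ is a permutation with inverse $r_{a^{-1}}$. Orientations no longer matter there.

Let $H$ be cyclic and fix a cycle in $H^\circ$. If there are two blocks, name them so that $X$ is at least as close to the cycle as $Y$. List the cycle as $v_0,v_1,v_2,\dots$, starting from a vertex closest to $X$. For each short relator $abc$, add the refinement from $L_1$ to $L_0$ given by
$$\varphi(v_1)=a,\qquad\varphi(v_2)=ab,\qquad\varphi(v)=1\text{ otherwise}.$$
If $H$ is linking, also add for each $g\in\Gamma$ the refinement given by the map that is $g$ on $Y$ and $1$ elsewhere. Following a path from $X$ to its first vertex in $Y$ shows that every $r_g$-edge on $L_1$ is then one on $L_0$.

Fix an object $d$ and a short relator $abc$. Using seriality on $L_1$ if $H$ is an rr shape, we can apply the refinement at $d$. This yields a map $h$ on $H^\circ$ with $h(X)=d$ that sends each edge $uv$ to an $r_{\varphi(u)^{-1}\varphi(v)}$-edge on $L_0$. The only possible exception is the edge $XY$ when $H$ is not linking. That edge is then a bridge, so it is not on the cycle. By the choice of $X$, it is not on a shortest path from $X$ to $v_0$ either.

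All labels on such a path are $1$, so $h(v_0)=d$. The labels around the cycle are $a,b,c,1,\dots,1$. Hence the permutation $r_a\circ r_b\circ r_c$ fixes $d$, and $L_0$ is a $G$-frame.

**Case 3.** Let $H$ be composing. Whenever $a,b,ab\in\Gamma$, let $\varphi$ be $1$ on $X$, $ab$ on $Y$, and $a$ elsewhere. Orient edges away from $X$ and towards $Y$. Add the resulting abstraction from $L_j$ to $L_{j+1}$ for $j\in\{0,1\}$.

No edge joins the blocks, so every path labeled $r_a,r_b$ yields a match. Thus $r_a\circ r_b$ on $L_j$ is contained in $r_{ab}$ on $L_{j+1}$. Pad a short relator to length four with $1$s and apply this inclusion on both levels. It follows that the left-hand side of (1) on $L_0$ is contained in $r_1$ on $L_2$. Lemma 4, applied to the 1-loose shape, enforces $r_1\subseteq\mathrm{id}$ on $L_2$. So $L_0$ is a $G$-frame.

**Case 4.** Here abstractions cannot equate objects, and a refinement may replace an edge by a long path. We use a different source problem.

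A deterministic *queue automaton* has a halting state $p_f$. In every other state it either appends a fixed letter to its queue and enters a fixed state, or removes the first letter and enters a state that depends on it. It gets stuck if it tries to read from an empty queue. Such automata simulate tag systems and hence Turing machines (Cocke and Minsky 1964). Fix one for which it is undecidable whether the run from the initial state $p_0$ with a given queue $w$ reaches $p_f$.

We extend $\mathcal O_0$ and write $e$ for $r_1$. The composing shape has singleton blocks $\{x\}$ and $\{y\}$. For roles $R,S$ and a role name $s$, let $R\circ S\Rightarrow s$ denote the following abstraction of this shape from $L_0$ to $L_1$. Its head is $s$. The edges at $x$ carry $R(x,v)$, those at $y$ carry $S(v,y)$, and all others carry $e$. Inverse roles only reverse atoms, so we stay in $\mathcal{EL}$. Since $e$ is reflexive, the statement implies that $R\circ S$ on $L_0$ is contained in $s$ on $L_1$. If $e=\mathrm{id}$, it is equivalent to this inclusion, because the shape is connected.

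We use the letters as role names, and a role name $s_p$ for each state $p$ and for an extra index $p=*$. An $s_p$-edge leads from the rear of the queue to its front. Add the following, for all letters $a$ and states $p,p'$:
$$\begin{aligned}
e\circ e&\Rightarrow s_*&&\text{with the extra atom }B(x),\\
s_*\circ a^-&\Rightarrow s_*,\\
s_*\circ e&\Rightarrow s_{p_0}&&\text{with the extra atom }A(y),\\
s_p\circ e&\Rightarrow s_p,\\
s_p\circ a&\Rightarrow s_{p'}&&\text{if $p$ reads $a$ and enters $p'$,}\\
a^-\circ s_p&\Rightarrow s_{p'}&&\text{if $p$ writes $a$ and enters $p'$.}
\end{aligned}$$
On $L_0$, add $\exists s_p.\top\sqsubseteq\exists a.\top$ if $p$ writes $a$, and add $\exists s_{p_f}.\top\sqsubseteq\bot$.

Finally, refine every $s_p$, including $s_*$, from $L_1$ to $L_0$ using the linking shape. An edge $uv$ with $u\notin Y$ and $v\in Y$ carries $s_p(u,v)$. All other edges carry $e$ in both directions. This implies that
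$$\text{every $s_p$-edge on $L_1$ belongs to $e^*\circ s_p$ on $L_0$.}\tag{2}$$
The refinement holds whenever $s_p$ is the same on both levels, since all variables outside $Y$ can be mapped to the source of the edge.

For $w=a_1\cdots a_m$, we claim that $A\sqcap\exists a_1.\cdots\exists a_m.B$ is satisfiable on $L_0$ iff the run on $w$ does not reach $p_f$.

Take a model with an instance of this concept. Call a configuration $(p,u)$ *present* if $L_0$ has a path that spells $u$ after deleting all $e$'s, and an $s_p$-edge from the end of the path to its start. Each use of (2) only appends $e$-edges to the end of such a path.

The first three rules, alternating with (2), move the target of an $s_*$-edge backwards along the input path and make $(p_0,w)$ present. Presence is preserved by transitions. For a read, the fourth rule skips the finitely many $e$-edges before the first letter, and the fifth consumes that letter. For a write, the CI supplies an $a$-edge at the rear, and the sixth rule applies. Thus every configuration of the run is present, and none has state $p_f$.

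Conversely, suppose that the run does not reach $p_f$. On all levels, take the path $0,1,2,\dots$ that spells $w$ followed by all letters ever written. Put $e=\mathrm{id}$, $A=\{0\}$, $B=\{m\}$, and $s_*=\{(m,i)\mid i\le m\}$. Put $(j,i)$ into $s_p$ if at some time the state is $p$ and the queue is the segment from $i$ to $j$. The rules then describe exactly the initialization and the steps of the run. If the run gets stuck, the path ends at the current position, so the read rule does not apply. We obtain a model, which completes the proof of Theorem 1.

### 6.3 Repetition-Free Tuples

Under the *repetition-free semantics* of Lutz and Schulze, ensembles contain no object twice, and abstractions apply only to answers whose tuples are repetition-free. They prove undecidability using a CQ with five variables. In this subsection, CQs are full and do not repeat answer variables. Call an abstraction shape *narrow* if any two variables in the same block are at distance at most two.

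**Theorem 6.** *Let $\mathcal K$ be a set of full shapes that contains all full refinement shapes, and adopt the repetition-free semantics. If all abstraction shapes in $\mathcal K$ are narrow, then satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathcal K]$ is in 2ExpTime. Otherwise, satisfiability in $\mathcal{EL}^{\mathsf{abs}}[\mathcal K]$ is undecidable, already for a fixed ontology with two levels.*

*Proof.* For narrow shapes, Lemma 2 remains true, as shown at the end of Appendix B. The procedure of Section 4.1 then applies, with mosaics checked under the new semantics.

Now let $x,x'$ be at distance at least three in one block of an abstraction shape $H$. Put $f(v)=\min(3,\mathrm{dist}(x,v))$. Take $L\prec L'$ and make all $r_a$ serial on $L'$.

Refine every object on $L'$ into an ensemble with one member for each variable $v\ne x'$, labeled $P_v$. Let $P_{x'}$ denote $P_x$. A fresh role $e$ joins all pairs of members, including loops. Refine each $r_a$-edge into $r_a$-edges from all members of the first ensemble to all members of the second. Forbid $A\sqcap B$ on $L'$ by refining it into a tuple of a different length.

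For each short relator, pad its sequence of roles with $e$ to a sequence $R_1R_2R_3$. Add an abstraction of shape $H$, with any head, whose CQ has the atoms $P_v(v)$, the role $R_i$ on edges from height $i-1$ to height $i$, and $e$ on all other edges.

Suppose that a path $d_0,\dots,d_3$ on $L'$ spells the relator, standing still at the padded steps, and that $d_0\ne d_3$. Map each $v$ to the member of $\rho_L(d_{f(v)})$ at the position for $P_v$. This match is injective. The image of the block of $x$ is thus an ensemble that meets both $\rho_L(d_0)$ and $\rho_L(d_3)$, contradicting $(*)$. So $L'$ is a $G$-frame.

Conversely, put the Cayley graph on $L'$ and only the required objects, labels, and edges on $L$. Since $H$ is connected, every match sends $x$ and $x'$ to the same ensemble, and hence to the same object. No abstraction applies. Lemma 3 completes the reduction. ∎

In particular, abstraction CQs with three variables preserve decidability, while a concept abstraction on a path with four variables does not.

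## 7 Conclusion

Many uses of quantified variables can be added to $\mathcal{ALCHI}^{\mathsf{abs}}$ at no cost in complexity, and under our conventions on CQs, each shape beyond $\mathcal K_{\mathsf{cnt}}$ causes undecidability. Giving up parts of the original logic leads to two further maximal classes, one of them exponentially harder.

Theorem 1 uses the trivial shapes to create loops and repeated answer variables to equalize tuple lengths. Without these assumptions there may be further decidable cases that depend on parities or tuple lengths, and we have not classified them. It would also be interesting to carry the classification over to finite models and to levels that form a DAG.

## References

Amarilli, A., and Benedikt, M. 2015. Combining existential rules and description logics. In *Proc. IJCAI*. arXiv:1505.00326.

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

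Bárány, V.; Benedikt, M.; and ten Cate, B. 2018. Some model theory of guarded negation. *J. Symb. Log.* 83. arXiv:2005.06299.

Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *J. ACM* 62.

Boone, W. W. 1959. The word problem. *Ann. of Math.* 70.

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28.

Chaudhuri, S., and Vardi, M. Y. 1997. On the equivalence of recursive and nonrecursive Datalog programs. *J. Comput. Syst. Sci.* 54.

Cocke, J., and Minsky, M. 1964. Universality of tag systems with P = 2. *J. ACM* 11.

Grädel, E. 1999. On the restraining power of guards. *J. Symb. Log.* 64.

Lutz, C., and Schulze, L. 2023. Description logics with abstraction and refinement. In *Proc. KR*. Corrected version: arXiv:2306.03717.

Lutz, C., and Schulze, L. 2024. Description logics with abstraction and refinement: From ALC to EL. In *Proc. KR*, 542–552.

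Novikov, P. S. 1955. On the algorithmic unsolvability of the word problem in group theory. *Trudy Mat. Inst. Steklov* 44.

Schmidt-Schauß, M. 1989. Subsumption in KL-ONE is undecidable. In *Proc. KR*.

## A Proofs for Section 3

*Proof of Lemma 1.* For Point 1, the condition is clearly necessary. If a block has two variables, give one of them height $0$ and all other vertices height $1$.

For Point 2, let $k\ge2$. Adjacent vertices whose heights are congruent modulo $k$ have equal heights. So a block that witnesses $k$-looseness is disconnected. Conversely, given a disconnected block, assign height $0$ to one of its components, $2$ to the rest of the block, and $1$ to all other vertices.

For Point 3, a witnessing height function splits the block into the variables of height $0$ and the others, and these sets are at distance at least three. Conversely, given a split with part $X_0$, use $f(v)=\min(3,\mathrm{dist}(X_0,v))$.

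For Point 4, a full ca shape has a connected block. In a full ra shape, take a height function that is constant modulo three on both blocks. The change of height along an edge is determined by its residue modulo three. It is therefore zero inside blocks and the same for all edges from $X$ to $Y$. Since $H$ is connected, the height is constant on each block. Connectedness also gives an edge between the blocks. Finally, for a full refinement shape, $H^\circ$ has at most two vertices. ∎

## B Proofs for Section 4.1

*Proof of Lemma 2.* Let $\mathcal I$ be a model that satisfies $C_0$ and whose slices have at most $N$ objects.

**Selecting witnesses.** For each refinement CQ $q$, the graph $H^\circ$ is a tree. Direct it away from the blocks, so that every quantified variable $z$ has a parent, which is a block or another quantified variable. Let $q_z$ consist of the atoms that mention $z$ or a descendant of $z$. All other variables of $q_z$ belong to the parent of $z$.

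For every slice $\sigma$, select *successor* slices as follows.

- For every $d\in\sigma$ and every CI $A\sqsubseteq_L\exists R.B$ that applies to $d$, select a slice that contains a witness.
- Consider every $z$ and every map $\alpha$ from the variables of its parent to $\sigma$ that can be extended to satisfy $q_z$. Fix such an extension $h_{z,\alpha}$ and select the slice of $h_{z,\alpha}(z)$.

Each slice has at most $D=nN+nN^n$ successors.

**Unraveling.** The nodes of our forest are the sequences $\sigma_0\cdots\sigma_k$ of slices in which $\sigma_{i+1}$ is a successor of $\sigma_i$ and differs from $\sigma_i$ and, if $i>0$, from $\sigma_{i-1}$. Each node carries a copy of its last slice, called its *tail*, including concept names and $\rho$. Two copies of objects are joined by a role iff their originals are and their nodes are equal or adjacent.

Call the result $\mathcal J$, and let $\pi$ map copies to originals. Then $\pi$ is a homomorphism, and the following hold.

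(a) Distinct nodes of a tree with the same tail are at distance at least three.

(b) Every successor of the tail of a node is the tail of that node or of a neighbor.

Every slice occurs at a root. It remains to show that $\mathcal J$ is a model.

**Inclusions and refinements.** Existential CIs hold by (b). The other CIs and the role inclusions are inherited from $\mathcal I$.

The premise of a refinement matches in one node or in two adjacent nodes. These nodes contain the required ensembles and all atoms among answer variables. We place the quantified variables from the top down. Suppose that the parent of $z$ has been placed in a node $t$ and that its projection $\alpha$ extends to satisfy $q_z$. By (b), we can place $z$ on the copy of $h_{z,\alpha}(z)$ in $t$ or a neighbor. This satisfies the atoms on $z$ and those between $z$ and its parent. The extension $h_{z,\alpha}$ shows that our assumption holds for the children of $z$.

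**Abstractions.** Let $h$ be a match in $\mathcal J$ of an abstraction CQ, and let $\tau(v)$ be the node of $h(v)$. All these nodes lie in one tree. Since $\pi\circ h$ is a match in $\mathcal I$, it sends each answer tuple to an ensemble. Thus the nodes of the variables in one block all have the same tail.

It suffices to show that $\tau$ is constant on each block. The answer tuples are then copies of ensembles. For a role abstraction, the two nodes are moreover equal or adjacent, since the shape is not composing. The required edge on the coarser level has therefore been copied too.

Suppose that $\tau(x)\ne\tau(x')$ for two variables in one block. We show that the shape is 3-loose, which is a contradiction.

If the nodes of all answer variables have the same tail, put $f(v)=\min(3,\mathrm{dist}(\tau(x),\tau(v)))$. By (a), all answer variables have height $0$ or $3$, so $f$ is a witness.

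Otherwise, there are two blocks $X,Y$ with different tails. An edge between them yields adjacent nodes $s\in\tau(X)$ and $t\in\tau(Y)$. Deleting the edge $st$ splits the tree into two sides. Define $g$ on $W=\tau(X)\cup\tau(Y)$ by $g(s)=0$, $g(t)=1$, and as follows on the remaining nodes:

| | on the side of $s$ | on the side of $t$ |
|---|---|---|
| in $\tau(X)$ | $-3$ | $3$ |
| in $\tau(Y)$ | $-2$ | $4$ |

We check that $|g(w)-g(w')|\le\mathrm{dist}(w,w')$. By (a), a node $w\in W$ on the side of $s$ has distance at least $-g(w)$ from $s$. One on the side of $t$ has distance at least $g(w)-1$ from $t$. This covers all pairs that include $s$ or $t$ or lie on opposite sides. In all other pairs, the values differ by at most one.

Consequently,
$$f(v)=\min_{w\in W}\big(g(w)+\mathrm{dist}(w,\tau(v))\big)$$
is a height function that agrees with $g\circ\tau$ on the blocks. It is $0$ modulo three on $X$ and $1$ modulo three on $Y$. On a block where $\tau$ is not constant, it takes two values that differ by exactly three. Adding a constant to $f$ gives the required witness. ∎

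**The repetition-free case.** Suppose that $\mathcal I$ is a model under the repetition-free semantics, that all shapes are full, and that all abstraction shapes are narrow. The ensembles of $\mathcal J$ are copies of those of $\mathcal I$ and thus repetition-free.

Let $h$ be a match in $\mathcal J$ whose answer tuples are repetition-free. If $\pi(h(x))=\pi(h(x'))$ for two variables in one block, then their nodes have the same tail and are at distance at most two. By (a) the nodes coincide, so $h(x)=h(x')$ and hence $x=x'$. The answer tuples of $\pi\circ h$ are therefore repetition-free, the abstraction applies to them in $\mathcal I$, and the proof above goes through unchanged.
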